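# Sequential Hypothesis Test with Hard Sensor Budgets: When Should the Best Sensor Go First?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center tests two simple hypotheses by querying one sensor at a time. Usage constraints for this problem have been studied in expectation. We impose them on every realization, as a battery does, and ask whether the best sensor should be spent first. We derive an explicit inequality between the log-likelihood ratio distributions of two sensors. It is necessary and sufficient for moving one sensor just ahead of the other, whatever samples follow. If the inequality orders the whole network, online selection has no value. Every online test can then be replaced by one that exhausts the sensors in a fixed order, has no larger error probabilities, and has a stochastically smaller sample size under both hypotheses. This non-asymptotic result covers signals of different strengths in any noise with a positive log-concave density, and in Cauchy noise. Blackwell dominance is not enough: spending the dominant sensor first can be slower by an arbitrarily large factor. Finally, no two distinct one-bit sensors satisfy the inequality, yet the best-first order remains optimal for binary symmetric sensors when the hypotheses are treated symmetrically.

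**Index Terms:** Sequential hypothesis test, sensor selection, hard usage constraints, comparison of experiments, dispersive order.

## I. Introduction

With a single sensor, the sequential probability ratio test (SPRT) minimizes the expected sample size for given error probabilities [2]. With several sensors, the fusion center must also decide which one to query next. Li, Li, Wang and Liu [1] solved this problem when the *expected* number of uses of each sensor is limited. Their optimal rule selects a sensor according to the current log-likelihood ratio (LLR). They also note that a dominant sensor, which would otherwise be used throughout, has to be rationed.

One motivation in [1] is battery life. A battery, however, limits usage on every realization. Such a constraint is not captured by one multiplier per sensor, and the dynamic program must track all the remaining budgets. This raises a question about the dominant sensor: should it be spent at once, or kept until the data show that it is needed?

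Work on sensor selection for sequential tests has followed an offline and an online line. Offline schemes draw sensors at random with fixed probabilities [3], possibly under average usage constraints [4]. Online schemes go back to Chernoff [5]; see [6] for their asymptotic gain and [7] for a recent asymptotic treatment with heterogeneous costs. None of these identifies an exactly optimal order for sensors that run out.

The closest results concern the comparison of experiments. Blackwell's order [8] tells which of two sensors to use when neither is limited. Li and Liu [9] rank experiments under large expected-sample budgets by their Kullback–Leibler divergences. Greenshtein [10] compares sequences of experiments by causal simulation. Simulation justifies the best-first order when the stronger sensor splits into the weaker one and an independent remainder (Remark 1), but such a splitting already fails for Laplace noise. Optimal query orders are also known for the exact evaluation of certain Boolean threshold functions [11], [12]. From that literature, and from scheduling [13], we borrow the plan of exchanging adjacent queries. The dispersive order [14], which gives our sufficient condition, was used for static comparisons of information in [15], [16].

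The contributions are as follows.

- We characterize the pairs of sensors for which an adjacent exchange never hurts (Theorem 2). When this relation orders the network, a fixed schedule is optimal among all online strategies, for all budgets, priors, error levels and deadlines (Theorem 1).
- We verify the relation for additive log-concave and Cauchy noise, and for common scale families (Theorem 3).
- We show that the best-first order can lose an unbounded factor in a Blackwell-ordered network (Theorem 4). We also prove its optimality for binary symmetric sensors in the symmetric problem (Theorem 5).

Section II formulates the problem. Section III derives the optimal test and the converse. Sections IV and V treat analog and quantized sensors, and Section VI concludes.

## II. Problem Formulation

There are $K$ sensors and two hypotheses $\mathcal H_0,\mathcal H_1$, with priors $\pi_0,\pi_1>0$. Under $\mathcal H_i$, sensor $\ell$ produces independent samples with density $f_i^\ell$, independently of the other sensors. The two laws of each sensor are mutually absolutely continuous. Sensor $\ell$ has a budget $n_\ell\in\{1,2,\dots,\infty\}$.

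A *test* has three parts: selections $\delta_t$ based on the first $t-1$ samples, an almost surely finite stopping time $\mathsf T\ge1$, and a decision $D$. Randomization is allowed. Writing $e_0=\mathbb P_0(D=1)$ and $e_1=\mathbb P_1(D=0)$, we consider

$$
\min\ \mathbb E\mathsf T\quad\text{subject to}\quad e_0\le\alpha,\quad e_1\le\beta,\quad \sum_{t=1}^{\mathsf T}\mathbb 1_{\{\delta_t=\ell\}}\le n_\ell\ \text{ a.s. for all }\ell. \tag{P}
$$

The finite-horizon version adds a deadline on $\mathsf T$.

One test *dominates* another if $e_0$, $e_1$ and all the tail probabilities $\mathbb P_i(\mathsf T>t)$, $i\in\{0,1\}$, $t\ge1$, are no larger for the first test. A *schedule* is a fixed sequence of sensors. A test on a schedule chooses only when to stop and what to decide. The *best-first schedule* lists sensor 1 $n_1$ times, then sensor 2 $n_2$ times, and so on.

Sensor $\ell$ *Blackwell dominates* sensor $m$ if a sample of $m$ can be generated from a sample of $\ell$ without knowing the hypothesis. For two hypotheses, this is equivalent to dominance of the receiver operating characteristic (ROC) [8].

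Let $Q_i^\ell$ be the quantile function of $\log(f_i^\ell/f_{1-i}^\ell)$ under $\mathcal H_i$, so that $\int_0^1e^{-Q_i^\ell(u)}du=1$. For $q\in[0,1]$ and $s\ge0$, define

$$
J_i^{\ell,m}(q,s)=\int_0^q\!\!\int_0^1\left(1-s\,e^{-Q_i^\ell(u)-Q_i^m(v)}\right)_+dv\,du. \tag{1}
$$

**Definition 1.** Sensor $\ell$ has *priority* over sensor $m$, written $\ell\trianglerighteq m$, if

$$
J_i^{\ell,m}(q,s)\le J_i^{m,\ell}(q,s)\qquad\text{for all } i\in\{0,1\},\ q\in[0,1],\ s\ge0. \tag{2}
$$

To interpret (1), suppose that $\mathcal H_0$ is declared early on the lowest readings of sensor $\ell$, at a miss probability of $q$. Then $J_1^{\ell,m}(q,s)$ is the largest value of $\mathbb P_1(E)-s\,\mathbb P_0(E)$ over events $E$, based on one sample from each sensor, that lie inside this stopping set. It measures what a second look could have recovered. The sensor with priority leaves less to recover.

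## III. Optimal Sequential Test with Hard Sensor Budgets

We first solve a family of Bayes problems and then pass to (P). Finally, we show that condition (2) cannot be weakened.

It is convenient to add an uninformative sensor $K+1$ with unlimited budget, and to pad finite schedules with it. Every sensor has priority over it, since (2) then reads $\int_0^q g\le q\int_0^1g$ for a nondecreasing function $g$. The padding is harmless: a test that dominates one with $\mathsf T\le n$ also has $\mathsf T\le n$.

### A. Solution to the Bayes Problem

Fix an integer $N$ and nonnegative weights $\mu_i,\gamma_{i,t}$. Consider the risk

$$
\mathcal R=\mu_0e_0+\mu_1e_1+\sum_{t=1}^N\left[\gamma_{0,t}\mathbb P_0(\mathsf T>t)+\gamma_{1,t}\mathbb P_1(\mathsf T>t)\right]. \tag{3}
$$

In this subsection tests may be *open-ended*: they may never stop, in which case they commit no error.

Let $(a,b)$ be the likelihoods of the observed history under $\mathcal H_0$ and $\mathcal H_1$. Put

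$$
\phi(a,b)=\min\{\mu_0a,\mu_1b\},\qquad c_t(a,b)=\gamma_{0,t}a+\gamma_{1,t}b,
$$

$$
(\mathcal A_\ell\Psi)(a,b)=\int\Psi\big(af_0^\ell(x),bf_1^\ell(x)\big)\,dx .
$$

We apply $\mathcal A_\ell$ to functions that are positively homogeneous of degree one. On these functions the operators are monotone, commute with one another, fix linear functions and preserve concavity.

Let $\mathbf k$ be the vector of remaining budgets, and let $\mathbf k-\ell$ denote this vector after one use of sensor $\ell$. The cost-to-go satisfies $V_{N+1}=0$ and

$$
V_t(\cdot\,;\mathbf k)=\min\Big\{\phi,\ c_t+\min_{\ell:\,k_\ell>0}\mathcal A_\ell V_{t+1}(\cdot\,;\mathbf k-\ell)\Big\},\qquad 1\le t\le N. \tag{4}
$$

The minimal risk is $\min_\ell\mathcal A_\ell V_1(\cdot\,;\mathbf n-\ell)$, evaluated at $(1,1)$. By induction, every $V_t$ belongs to the class $\mathcal C$ of concave, positively homogeneous functions $\Psi$ with $0\le\Psi\le\phi$.

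The main step compares two orders of sampling when stopping is allowed in between.

**Lemma 1.** *Let $\ell\trianglerighteq m$, $\Psi\in\mathcal C$, and $c(a,b)=\gamma_0a+\gamma_1b$ with $\gamma_0,\gamma_1\ge0$. Then*

$$
\mathcal A_\ell\min\{\phi,\ c+\mathcal A_m\Psi\}\ \le\ \mathcal A_m\min\{\phi,\ c+\mathcal A_\ell\Psi\}. \tag{5}
$$

*Proof.* Fix $a,b>0$. Only the law of the LLR matters. We may therefore represent a sample of sensor $k$ by a reading $u\in(0,1)$ that is uniform under $\mathcal H_1$ and has density $e^{-Q_1^k(u)}$ under $\mathcal H_0$. Call the intervals $(0,q]$ *lower sets* and their complements *upper sets*.

*Step 1: the stopping sets when $m$ goes first.* At likelihood ratio $\rho$, the costs of deciding 0, deciding 1 and continuing are proportional to

$$
\mu_1\rho,\qquad\mu_0,\qquad h(\rho)=(c+\mathcal A_\ell\Psi)(1,\rho).
$$

Since $h$ is concave and nonnegative, $h(\rho)$ is nondecreasing and $h(\rho)/\rho$ is nonincreasing. Hence the right side of (5) is attained by deciding 0 on a lower set $S_0$, deciding 1 on a disjoint upper set $S_1$, and continuing elsewhere.

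*Step 2: the saving from stopping.* Suppose that $k\in\{\ell,m\}$ goes first and $k'$ is the other sensor. Always continuing costs $c+\mathcal A_\ell\mathcal A_m\Psi$, whichever sensor goes first. Let $\Gamma_d^k(S)$ be the amount saved by deciding $d$ on $S$ instead.

The function $\mu_1\rho-\Psi(1,\rho)$ is convex and lies between $0$ and $\mu_1\rho$. So there is a finite measure $\nu$ on $[0,\infty)$ with

$$
\mu_1b'-\Psi(a',b')=\int(b'-sa')_+\,\nu(ds)\qquad(a',b'>0).
$$

For a lower set $S$, Fubini's theorem gives

$$
\Gamma_0^k(S)=\gamma_0a\,\mathbb P_0(S)+\gamma_1b\,\mathbb P_1(S)-b\int J_1^{k,k'}\big(\mathbb P_1(S),\,sa/b\big)\,\nu(ds). \tag{6}
$$

*Step 3: the stopping sets when $\ell$ goes first.* Choose a lower set $S_0'$ and an upper set $S_1'$ for sensor $\ell$ such that

$$
\mathbb P_1(S_0')=\mathbb P_1(S_0),\qquad\mathbb P_0(S_1')=\mathbb P_0(S_1). \tag{7}
$$

By monotone convergence,

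$$
\lim_{s\downarrow0}\frac{q-J_1^{k,k'}(q,s)}{s}=\int_0^qe^{-Q_1^k(u)}du, \tag{8}
$$

which is the $\mathcal H_0$-probability of $(0,q]$ for sensor $k$. Thus (2) implies $\mathbb P_0(S_0')\ge\mathbb P_0(S_0)$. Combining this with (2), (6) and (7) gives $\Gamma_0^\ell(S_0')\ge\Gamma_0^m(S_0)$. Exchanging the roles of the hypotheses gives $\Gamma_1^\ell(S_1')\ge\Gamma_1^m(S_1)$. If $S_0'$ and $S_1'$ are disjoint, (5) follows.

*Step 4: overlapping sets.* Otherwise $S_0'\cup S_1'=(0,1)$. Stop after sensor $\ell$ in every case, deciding 0 on $S_0'$ and 1 elsewhere. By (7), this costs at most

$$
\mu_1b\,\mathbb P_1(S_0)+\mu_0a\,\mathbb P_0(S_1).
$$

The right side of (5) equals this amount plus a nonnegative continuation cost. ∎

By (8), priority implies ROC dominance, and hence Blackwell dominance.

We call the network a *chain* if $\ell\trianglerighteq m$ whenever $\ell<m$.

**Lemma 2.** *In a chain, the risk (3) is minimized by an open-ended test on the best-first schedule.*

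*Proof.* We show by backward induction on $t=N,\dots,0$ that the smallest available index minimizes $\mathcal A_\ell V_{t+1}(\cdot\,;\mathbf k-\ell)$ at every $(a,b)$. This is trivial for $t=N$.

For $t<N$, let $\ell$ be the smallest available index and let $m>\ell$ be available. Put $\Psi=V_{t+2}(\cdot\,;\mathbf k-\ell-m)$. After one use of $m$, the smallest available index is still $\ell$. The induction hypothesis therefore gives

$$
V_{t+1}(\cdot\,;\mathbf k-m)=\min\{\phi,\ c_{t+1}+\mathcal A_\ell\Psi\}.
$$

After one use of $\ell$, sensor $m$ is still available, so

$$
V_{t+1}(\cdot\,;\mathbf k-\ell)\le\min\{\phi,\ c_{t+1}+\mathcal A_m\Psi\}.
$$

Lemma 1 completes the induction. ∎

### B. Optimal Solution to the Constrained Problem

The minimizing schedule in Lemma 2 does not depend on the weights. The next lemma turns this fact into domination.

**Lemma 3.** *Let $\sigma$ be an infinite schedule and $B$ a test. Suppose that for every $N$ and all weights in (3), some open-ended test on $\sigma$ has risk at most that of $B$. Then some test on $\sigma$ dominates $B$.*

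*Proof.* See Appendix. ∎

Lemmas 2 and 3 together prove the main result.

**Theorem 1.** *In a chain, every online test that respects the budgets is dominated by a test on the best-first schedule.*

The replacement is at least as good for every prior, every increasing cost of delay and every deadline. What remains of (P) is a stopping problem in the cumulative LLR $L_t$.

**Corollary 1.** *Suppose that the network is a chain and that (P), with or without a deadline, has a finite value. Then (P) has an optimal solution on the best-first schedule.*

*Suppose also that the error constraints can be met strictly with finite $\mathbb E\mathsf T$, but cannot be met with a single sample. Then this solution decides 0 when $L_t<-A_t$, decides 1 when $L_t>B_t$, and continues strictly in between, where $A_t$ and $B_t$ are nonincreasing in $t$. Without a deadline, the thresholds are constant once an unlimited sensor is reached.*

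*Proof.* See Appendix. ∎

### C. Necessity of the Priority Condition

The condition that yields domination is already forced by the expected sample size of tests with three samples.

**Theorem 2.** *For two sensors $\ell$ and $m$, the following are equivalent.*

1. *$\ell\trianglerighteq m$.*
2. *Whenever $m$ is immediately followed by $\ell$ in a schedule, every test on that schedule is dominated by a test on the schedule with these two entries exchanged.*
3. *For every one-bit sensor $w$, every prior and all $\alpha,\beta\in[0,1]$, the least $\mathbb E\mathsf T$ under the error constraints is no larger on $(\ell,m,w)$ than on $(m,\ell,w)$.*

*Proof.* Assume 1. On a fixed schedule, the cost-to-go obeys (4) without the minimum over sensors. By Lemma 1 and monotonicity, the exchange does not increase the minimal risk (3). Lemma 3 then gives 2. Clearly 2 implies 3.

Assume 3. The minimum of $\mathbb E\mathsf T+\mu_0e_0+\mu_1e_1$ is then no larger on $(\ell,m,w)$ than on $(m,\ell,w)$. Since $\mathsf T\le3$, we may let $\pi_1\to1$ and replace $\mathbb E\mathsf T$ by $\mathbb E_1\mathsf T$. Each further sample then costs $b$.

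Fix $s,\kappa>0$. Let $w$ output 1 with probability $1/2$ under $\mathcal H_1$ and with probability $\eta<1/2$ under $\mathcal H_0$. Choose

$$
\mu_1=2+2/\kappa,\qquad\mu_0=s/(\kappa\eta).
$$

As $\eta\downarrow0$, we have $\phi\uparrow\mu_1b$. The cost-to-go after two samples, $\min\{\phi,\,b+\mathcal A_w\phi\}$, increases to

$$
\min\Big\{\mu_1b,\ b+\frac{sa}{\kappa}+\frac{\mu_1b}{2}\Big\}=\mu_1b-\frac{(b-sa)_+}{\kappa}.
$$

By monotone convergence, the minimal risk on $(\ell,m,w)$ tends to

$$
1+\mu_1-\frac1\kappa\int_0^1\big(j^{\ell,m}(u)-\kappa\big)_+du,
$$

where

$$
j^{\ell,m}(u)=\int_0^1\left(1-se^{-Q_1^\ell(u)-Q_1^m(v)}\right)_+dv .
$$

The same formula holds for the other order. Consequently,

$$
\int_0^1(j^{\ell,m}-\kappa)_+\ \ge\ \int_0^1(j^{m,\ell}-\kappa)_+\qquad\text{for all }\kappa>0. \tag{9}
$$

The functions $j^{\ell,m}$ and $j^{m,\ell}$ are nonnegative and nondecreasing, and they have the same integral. Any nonnegative nondecreasing $j$ satisfies

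$$
\int_q^1j=\inf_{\kappa>0}\Big\{\kappa(1-q)+\int_0^1(j-\kappa)_+\Big\}.
$$

Thus (9) gives $\int_q^1j^{\ell,m}\ge\int_q^1j^{m,\ell}$. Subtracting from the common integral gives (2) for $i=1$. The case $i=0$ is symmetric, and (2) is an equality at $s=0$. ∎

## IV. Analog Sensors

Condition (2) can often be checked without computing an integral. It suffices that the LLR of one sensor be more dispersed than that of the other.

**Proposition 1.** *If $Q_i^\ell-Q_i^m$ is nondecreasing on $(0,1)$ for $i=0,1$, then $\ell\trianglerighteq m$.*

*Proof.* Split the two double integrals in (2) at $v=q$. The contributions of the square $(0,q]^2$ are equal, by interchanging $u$ and $v$. On the remaining rectangle we have $u\le q<v$, so

$$
Q_i^\ell(u)+Q_i^m(v)\le Q_i^m(u)+Q_i^\ell(v).
$$

The integrand in (1) is a nondecreasing function of this sum. ∎

**Theorem 3.** *Suppose that sensor $\ell$ observes $W$ under $\mathcal H_0$ and $\theta_\ell+W$ under $\mathcal H_1$, where $\theta_1\ge\dots\ge\theta_K>0$. If the noise $W$ has a positive log-concave density on $\mathbb R$, or is Cauchy, then the network is a chain. Hence using the strongest remaining sensor is optimal, whatever the budgets.*

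*Proof.* Let the noise density be $e^{-h}$ with $h$ convex, and let $F$ be its distribution function. Under $\mathcal H_1$, the LLR is $h(W+\theta_\ell)-h(W)$, which is nondecreasing in $W$. So, with $z=F^{-1}(u)$,

$$
Q_1^\ell(u)-Q_1^m(u)=h(z+\theta_\ell)-h(z+\theta_m).
$$

For $\theta_\ell\ge\theta_m$, convexity makes this nondecreasing in $z$. Likewise, with $z=F^{-1}(1-u)$,

$$
Q_0^\ell(u)-Q_0^m(u)=h(z-\theta_\ell)-h(z-\theta_m).
$$

This is nonincreasing in $z$, hence nondecreasing in $u$. Proposition 1 applies.

For standard Cauchy noise, write $W=\tan\omega$ with $\omega$ uniform on $(-\pi/2,\pi/2)$. Under $\mathcal H_1$, the likelihood ratio for amplitude $\theta$ is

$$
C+\tfrac12\theta^2\cos2\omega+\theta\sin2\omega,\qquad C=1+\tfrac12\theta^2 .
$$

Using the symmetry of the noise, we get $Q_0(u)=Q_1(u)=\log\big(C-\sqrt{C^2-1}\,\cos\pi u\big)$. The derivative in $u$ is

$$
\frac{\pi\sin\pi u}{C/\sqrt{C^2-1}-\cos\pi u},
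$$

which increases with $\theta$. Proposition 1 applies again. ∎

Theorem 3 includes Gaussian, Laplace and logistic noise. Sensors with different noise scales are ordered by the ratio of amplitude to scale. Taking logarithms covers changes of scale, all in the same direction, in gamma or Weibull data with a common shape. In particular, the exponential sensors 1 and 3 of [1, Table I] form a chain, as do sensors 2 and 4.

**Remark 1.** Suppose that a sample of $\ell$ is equivalent to a sample of $m$ together with an independent remainder. A simulation in the spirit of [10] then gives priority directly. One reads $\ell$ in place of $m$ and stores the remainder. Later one combines the remainder with a sample of $m$ to reproduce $\ell$. Gaussian sensors split in this way. So do the exponential pairs above, because the exponential law is self-decomposable.

No such splitting exists for Laplace noise. There the LLR has exactly two atoms, at $\pm\theta$. If the LLR of the remainder had no atom, the sum would have none. If it had one, the atoms of the sum would be $2\theta_m$ apart instead of $2\theta_\ell$. If it had two or more, the sum would have at least three.

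## V. Quantized Sensors

The picture changes for discrete outputs. We use the following consequence of the Neyman–Pearson lemma. Suppose that a finite list of samples has finitely many outcomes, and that $D^\star$ is a likelihood ratio test on the whole list whose threshold is not attained. A sequential test with error probabilities no larger than those of $D^\star$ must return $D^\star$ on every outcome. It can therefore stop only when $D^\star$ is determined.

For an informative one-bit sensor, we label by 1 the output with the larger likelihood ratio.

### A. Failure of the Best-First Order

**Proposition 2.** *If $\ell$ and $m$ are informative one-bit sensors and $\ell\trianglerighteq m$, then they have the same output distributions.*

*Proof.* The AND of the two bits is a test $D^\star$ of the above kind. On either schedule of length two, it requires the second sample exactly when the first bit is 1. By Theorem 2,

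$$
\mathbb P_i(\ell\text{ outputs }1)\le\mathbb P_i(m\text{ outputs }1),\qquad i=0,1.
$$

The OR of the two bits gives the reverse inequalities. ∎

Thus priority is strictly stronger than Blackwell dominance. The difference in performance can be arbitrarily large.

**Theorem 4.** *For every $\varepsilon\in(0,1/2)$ and $M\ge1$, there are three sensors with finite budgets, each Blackwell dominating the next, and levels $\alpha,\beta\le\varepsilon$ with the following property. For every prior, (P) has a feasible test with $\mathbb E\mathsf T\le1+\varepsilon$, whereas every feasible test on the best-first schedule has $\mathbb E\mathsf T>M$.*

*Proof.* Let $\xi=\varepsilon/2$, take an integer $n\ge2M/\xi$, and put $\eta=1/(4n)$. Define the sensors as follows.

- Sensor 1 has budget 1. It outputs an erasure with probability $\xi$, names the wrong hypothesis with probability $\zeta\in(0,\xi/2]$, and otherwise names the true hypothesis.
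- Sensor 2 has budget $n$. It outputs 1 with probability $\eta$ under $\mathcal H_0$ and $2\eta$ under $\mathcal H_1$.
- Sensor 3 has budget 1. It outputs 0 with probability $\eta$ under $\mathcal H_0$ and $\eta(1-\eta)$ under $\mathcal H_1$.

One one-bit sensor Blackwell dominates another when its two likelihood ratios enclose those of the other. For sensors 2 and 3 this holds because

$$
\frac13\le\frac{1-2\eta}{1-\eta}\le1-\eta<1+\frac{\eta^2}{1-\eta}\le2 .
$$

Replacing the erasures of sensor 1 by a fair coin gives a one-bit sensor whose likelihood ratios enclose $[1/3,3]$. So sensor 1 dominates sensor 2.

Let $D^\star$ follow sensor 1 unless that sensor erases. After an erasure, let $D^\star$ be the OR of the other $n+1$ bits. For small $\zeta$, this is a likelihood ratio test whose threshold is not attained. Take $\alpha,\beta$ to be its error probabilities; they are at most $\xi+\zeta\le\varepsilon$.

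On the schedule $(1,3,2,\dots,2)$, stopping as soon as $D^\star$ is determined gives

$$
\mathbb E_i\mathsf T\le1+\xi(1+n\eta)\le1+\varepsilon .
$$

On the best-first schedule, a feasible test must take all $n+2$ samples whenever sensor 1 erases and sensor 2 outputs only zeros. Under either hypothesis, this has probability at least $\xi(1-2n\eta)=\xi/2$. Hence $\mathbb E\mathsf T\ge\xi(n+2)/2>M$. ∎

This example demands all the reliability that the batteries can deliver. The least delay on a schedule is lower semicontinuous in $(\alpha,\beta)$, by the compactness argument in the Appendix. The conclusion therefore persists for slightly larger error levels.

### B. Binary Symmetric Sensors

Theorem 2 asks for an exchange that works for all priors and error levels. For a restricted objective, the best-first order can be optimal without priority.

**Theorem 5.** *Suppose that sensor $\ell$ names the wrong hypothesis with probability $\varepsilon_\ell$ and the true one otherwise, where $0<\varepsilon_1\le\dots\le\varepsilon_K<1/2$. Let $\pi_0=\pi_1$ and $\alpha=\beta$. If (P), with or without a deadline, has a finite value, then it has an optimal solution on the best-first schedule.*

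*Proof.* See Appendix. ∎

## VI. Conclusions

Under hard budgets, the order in which sensors should be spent is governed by a relation strictly stronger than Blackwell dominance. We characterized this relation and showed that online selection brings no gain when it orders the network. This is the case for signals of different strengths in log-concave noise. For Blackwell-ordered quantized sensors, holding back the better sensor can reduce the delay by an unbounded factor.

Our results assume that all samples take the same time. Unequal sampling times remain open, as does the exact selection rule for networks that are not chains.

## Appendix

*Proof of Lemma 3.* An open-ended test on $\sigma$ is described by functions $\psi_{t,d}(x_1,\dots,x_t)\ge0$, the probabilities of stopping at time $t$ with decision $d$. They satisfy $\sum_{t,d}\psi_{t,d}\le1$ almost surely. These families form a convex set that is compact in the product of the weak-$*$ topologies of $L^\infty$. Each tail probability is a continuous affine function on this set. Each $e_i$ is affine and lower semicontinuous, being an increasing limit of continuous functions.

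List the errors and the tail probabilities as a vector in $\mathbb R^{\mathbb N}$, with the product topology. Let $\mathcal U$ be the set of vectors that lie coordinatewise above the vector of some open-ended test on $\sigma$. By the preceding paragraph, $\mathcal U$ is closed and convex.

If the vector of $B$ were not in $\mathcal U$, some continuous linear functional would be smaller there than its infimum over $\mathcal U$. Such a functional involves finitely many coordinates. Its coefficients are nonnegative, because $\mathcal U$ is closed upward. It is therefore of the form (3), which contradicts the hypothesis.

Hence some open-ended test on $\sigma$ dominates $B$. Its tail probabilities tend to zero, so it stops almost surely. ∎

*Proof of Corollary 1.* By Theorem 1, we may restrict (P) to the best-first schedule. The minimum is attained by the compactness above, since $\mathbb E\mathsf T$ is lower semicontinuous.

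Under strict feasibility, convex duality gives $\mu_0,\mu_1\ge0$ such that the optimal test minimizes $\mathbb E\mathsf T+\mu_0e_0+\mu_1e_1$. If a multiplier were zero, every minimizer would have $\mathsf T=1$, which is excluded.

Let $H_t(a,b)$ be the optimal cost of continuing after $t$ samples, with $H_t=\infty$ if no further sample is allowed. When finite, $H_t$ is $\pi_0a+\pi_1b$ plus a nonnegative concave homogeneous function. Thus $H_t(1,\rho)$ is strictly increasing in $\rho$, and $H_t(1,\rho)/\rho$ is strictly decreasing. Comparing with $\mu_1\rho$ and $\mu_0$ gives the threshold form, with ties only at the thresholds. If continuing is never optimal, we set $-A_t=B_t=\log(\mu_0/\mu_1)$.

Each entry of the schedule Blackwell dominates the next. Any continuation available after $t+1$ samples can therefore be simulated after $t$ samples. So $H_t\le H_{t+1}$, and the continuation intervals shrink. Without a deadline, $H_t$ no longer depends on $t$ once an unlimited sensor is reached. ∎

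*Proof of Theorem 5.* In (3), take $\mu_0=\mu_1=\mu$ and $\gamma_{0,t}=\gamma_{1,t}$. All the functions $V_t$ are then symmetric in $(a,b)$. We first prove (5) for symmetric $\Psi\in\mathcal C$, $c=\gamma(a+b)$ and $\varepsilon_\ell\le\varepsilon_m\le1/2$.

Consider the optimal rule when $m$ goes first. If it stops on both outputs, (5) follows from $\mathcal A_\ell\phi\le\mathcal A_m\phi$. This covers the case $\mu\le2\gamma$, in which $\phi\le c$. If it stops on neither output, (5) follows from $\mathcal A_\ell\mathcal A_m=\mathcal A_m\mathcal A_\ell$.

Otherwise $\mu>2\gamma$. By Step 1 of Lemma 1 and symmetry, we may assume that the rule decides 0 on output 0 and continues on output 1. Apply the same rule with $\ell$ first. The two savings differ only where the sensors disagree. With $p=(1-\varepsilon_\ell)\varepsilon_m$ and $r=\varepsilon_\ell(1-\varepsilon_m)\le p$, the saving with $\ell$ first exceeds the saving with $m$ first by

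$$
\Delta=(p-r)\big(\gamma a-\gamma b+\mu b\big)+\Psi(ap,br)-\Psi(ar,bp).
$$

The function $\Psi$ is nondecreasing in each argument, and its slope in the second argument is at most $\mu$. Symmetry and concavity give $\Psi(a',b')\le\frac12(a'+b')\Psi(1,1)$, with equality on the diagonal. So the slope is at most $\Psi(1,1)/2\le\mu/2$ wherever $b'\ge a'$. Therefore

$$
\Psi(ap,br)\ \ge\ \Psi(ar,br)\ \ge\ \Psi(ar,bp)-\lambda b(p-r),
$$

where $\lambda=\mu$ if $b\le a$ and $\lambda=\mu/2$ if $b>a$. In both cases,

$$
\Delta\ge(p-r)\big(\gamma(a-b)+(\mu-\lambda)b\big)\ge0 .
$$

This proves (5), so the induction of Lemma 2 goes through for symmetric weights.

Now apply the separation argument of Lemma 3 to the coordinates $e_0+e_1$ and $\mathbb P_0(\mathsf T>t)+\mathbb P_1(\mathsf T>t)$. Every feasible online test can be replaced by a best-first test for which none of these quantities is larger. Mix this test equally with its mirror image, in which all bits and the decision are flipped. Both error probabilities become at most $\alpha$, and the law of $\mathsf T$ under the uniform prior is unchanged. The minimum is attained as in Corollary 1. ∎
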